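\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short real-variable proof of the error bounds for high-order contour integral methods for semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horning and Gerlach approximate a bounded strongly continuous semigroup with generator $A$ by applying the trapezoidal rule to a regularized contour integral. Their main theorem gives explicit bounds on the discretization and truncation errors for initial vectors in $D(A^m)$, with $m\geq2$ even. We prove these bounds, with the same constants and for every integer $m\geq2$, from the Fourier series of one nonnegative scalar function. The proof uses no holomorphic functional calculus, no contour integral, and no quadrature theorem. It also shows that, among contraction semigroups, the discretization error relative to the graph norm in these bounds is largest when $A=0$.
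\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns the accuracy of approximations of the form
\begin{equation}\label{eqn:idea}
    K(t)x=\exp(At)x\approx\sum_{k=-N}^N w_k\,e^{z_kt}(z_k-A)^{-1}y,\qquad t\geq0,
\end{equation}
where $A$ generates a bounded strongly continuous semigroup on a Banach space and $y$ is a polynomial in $A$ applied to $x$. Such formulas are useful because the same $2N+1$ independent linear solves serve a whole interval of times.

They are usually derived by discretizing an inverse Laplace transform. For a general semigroup, that integral need not converge absolutely. Colbrook~\cite{colbrook} restored absolute convergence with a rational factor of degree two. Horning and Gerlach~\cite{HG} used a factor of degree $m$ and proved that, for $x\in D(A^m)$, the trapezoidal rule with spacing $h$ has a discretization error that is exponentially small in $1/h$ and a truncation error of order $(hN)^{1-m}$. These explicit bounds are their main result~\cite[Thm.~3]{HG}.

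Their proof, the only one we know of, has several layers. The half-plane functional calculus~\cite{BHM} identifies the contour integral with $K(t)x$. The error theorem for the trapezoidal rule in a strip~\cite[Thm.~5.1]{TW} is extended to Banach spaces by duality. Its hypotheses are checked by estimating the integrand on shifted contours, and the constants are evaluated through hypergeometric asymptotics.

We avoid these steps by comparing the two sides of~\eqref{eqn:idea} directly. Both are integrals of the orbit of $y$ against a \emph{scalar kernel}. For the left side, the kernel is a multiple $\varphi$ of a gamma density. For the right side, it is a partial sum of the Fourier series of the periodization of $\varphi$. Neither kernel depends on $A$. This has two consequences for bounded semigroups, integers $m\geq2$, and $x\in D(A^m)$:
\begin{itemize}
\item The bounds in~\cite[Thms.~2 and~3]{HG} follow together, with their original constants, from a geometric series and the integral test (Theorem~\ref{thm:main}).
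\item The kernel of the discretization error is nonnegative. This yields the best constant in the discretization bound for contraction semigroups (Theorem~\ref{thm:sharp}).
\end{itemize}

The tools are classical. Reducing a semigroup estimate to the $L^1$ norm of a scalar kernel is the principle of the Hille--Phillips calculus~\cite{HP}. It was applied to rational approximation by Hersh and Kato~\cite{HK} and by Brenner and Thom\'ee~\cite{BT}, and positive kernels are exploited in this setting by Gomilko and Tomilov~\cite{GT}. Periodization explains the error of the trapezoidal rule in numerical Laplace inversion~\cite{DA,AW} and gives one of the standard proofs of the strip theorem~\cite{TW}. Castillo~\cite{castillo} recently applied it to semigroups for the reverse task of computing a resolvent from time samples. The particular Fourier series we need is the Lipschitz summation formula, which we derive by periodization as Knopp and Robins do~\cite{KR}. Our contribution is to combine these ideas so that only the kernel of the regularizer is periodized, rather than the vector-valued integrand. This choice is what removes the functional calculus, the duality argument, and the shifted contours.

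Section~\ref{sec:background} states the textbook facts we use, Section~\ref{sec:schemes} states the results, and Section~\ref{sec:proofs} proves them. Appendix~\ref{app:constants} converts our constants to the notation of~\cite{HG}.

\section{Resolvents and Fourier series}\label{sec:background}

Let $A$ generate a strongly continuous semigroup on a complex Banach space $\mathcal X$, with
\begin{equation}\label{eqn:bounded}
    \|K(t)\|\leq M\qquad\text{for all}\qquad t\geq0.
\end{equation}
This is also the hypothesis in~\cite{HG}. For ${\rm Re}\,z>0$, the resolvent $R_A(z)=(z-A)^{-1}$ exists, and its powers are given by~\cite[Ch.~II, Thm.~1.10 and Cor.~1.11]{EN}
\begin{equation}\label{eqn:laplace}
    R_A(z)^jy=\int_0^\infty\frac{s^{j-1}}{(j-1)!}\,e^{-zs}K(s)y\,ds,\qquad y\in\mathcal X,\quad j=1,2,\ldots.
\end{equation}
All vector-valued integrals in this note are absolutely convergent improper Riemann integrals of continuous functions, so $\mathcal X$ need not be separable.

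From Fourier analysis, we use only that a continuous periodic scalar function is determined by its Fourier coefficients. In particular, if these coefficients are absolutely summable, the Fourier series converges uniformly to the function.

\section{Quadrature schemes and their error bounds}\label{sec:schemes}

Fix an integer $m\geq2$ and parameters $\delta,a,h>0$. The scheme has nodes $z_k=\delta+ihk$ and regularizer $(\delta+a-z)^{-m}$. For $x\in D(A^m)$, it approximates $K(t)x$ by
\begin{equation}\label{eqn:scheme}
    S_N(t)=(\delta+a-A)^m\left[\frac{h}{2\pi}\sum_{k=-N}^N\frac{e^{z_kt}}{(a-ihk)^m}R_A(z_k)\right]x.
\end{equation}
Because $A$ commutes with its resolvent on $D(A)$, we may also write
\begin{equation}\label{eqn:scheme_y}
    S_N(t)=\frac{h}{2\pi}\sum_{k=-N}^N\frac{e^{z_kt}R_A(z_k)y}{(a-ihk)^m},\qquad\text{where}\qquad y=(\delta+a-A)^mx.
\end{equation}
Let $S_\infty(t)$ be the limit as $N\to\infty$, whose existence is part of the proof. As in~\cite[Sec.~5]{HG}, the \emph{discretization error} and the \emph{truncation error} are
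\[
    E_{\rm D}=\|K(t)x-S_\infty(t)\|\qquad\text{and}\qquad E_{\rm T}=\|S_\infty(t)-S_N(t)\|,
\]
so that $\|K(t)x-S_N(t)\|\leq E_{\rm D}+E_{\rm T}$.

\subsection{Explicit bounds}

Both bounds are expressed through the integral
\begin{equation}\label{eqn:J}
    J_m(\rho)=\frac1\pi\int_\rho^\infty\frac{d\xi}{(1+\xi^2)^{m/2}},\qquad\rho\geq0.
\end{equation}

\begin{theorem}\label{thm:main}
Let $A$ generate a strongly continuous semigroup satisfying~\eqref{eqn:bounded}, let $m\geq2$ be an integer, and let $x\in D(A^m)$. Let $\delta,a,h>0$ and $\sigma=\min(\delta,a)$. Then, for every $t\geq0$ and every integer $N\geq0$,
\begin{align}
    E_{\rm D}&\leq\frac{Me^{\delta t}}{\delta a^{m-1}}\left[\frac{2^{m+1}J_m(0)\,e^{\sigma t/2}}{e^{\sigma\pi/h}-1}\right]\|(\delta+a-A)^mx\|,\label{eqn:ED}\\
    E_{\rm T}&\leq\frac{Me^{\delta t}}{\delta a^{m-1}}\,J_m\!\left(\frac{hN}{a}\right)\|(\delta+a-A)^mx\|.\label{eqn:ET}
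\end{align}
\end{theorem}
\begin{proof}
The proof is given in Sections~\ref{sec:kernel}--\ref{sec:trunc}.
\end{proof}

In terms of special functions (see Appendix~\ref{app:constants}),
\begin{equation}\label{eqn:closed}
    J_m(0)=\frac{\Gamma\left(\frac32\right)\Gamma\left(\frac{m-1}2\right)}{\pi\Gamma\left(\frac m2\right)},\qquad
    J_m(\rho)=J_m(0)-\frac\rho\pi\,{}_2F_1\!\left(\frac12,\frac m2;\frac32;-\rho^2\right).
\end{equation}
Hence, for $a=\delta$, the bounds~\eqref{eqn:ED} and~\eqref{eqn:ET} are exactly those of~\cite[Thm.~3]{HG}, which is stated there for even $m$. For $m=2$ and arbitrary $a$, they are exactly those of~\cite[Thm.~2]{HG}, since $J_2(\rho)=\frac12-\frac1\pi\arctan\rho$. The algebraic rate in $N$ can be read off from~\eqref{eqn:J}, which gives $J_m(\rho)\leq\rho^{1-m}/(\pi(m-1))$ for $\rho>0$.

\subsection{The best discretization constant}

The same argument identifies the worst case for the discretization error. The next result is not needed for Theorem~\ref{thm:main}.

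\begin{theorem}\label{thm:sharp}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $\Delta_h(t)$ be the value of $E_{\rm D}$ in the scalar case $\mathcal X=\mathbb C$, $A=0$, $x=(\delta+a)^{-m}$. Then
\begin{equation}\label{eqn:sharp}
    E_{\rm D}\leq M\,\Delta_h(t)\,\|(\delta+a-A)^mx\|,
\end{equation}
with equality when $A=0$ and $M=1$. If $a=\delta$ and $m,\delta,t$ are fixed, then
\begin{equation}\label{eqn:asymptotic}
    \Delta_h(t)\sim\frac{e^{2\delta t}}{2\delta\,(m-1)!}\left(\frac{2\pi}{h}\right)^{m-1}e^{-2\pi\delta/h}\qquad\text{as}\qquad h\to0.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:worst}.
\end{proof}

The exponent $2\pi\delta/h$ in~\eqref{eqn:asymptotic} is twice the one in~\eqref{eqn:ED}.

\section{Derivation of the error bounds}\label{sec:proofs}

We first write $K(t)x$, $S_\infty(t)$, and $S_N(t)$ as the images of three scalar functions under one linear map. Each error is then bounded by comparing two of these functions.

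\subsection{Reduction to scalar kernels}\label{sec:kernel}

For $s\in\mathbb R$, write $s_+=\max(s,0)$ and define
\[
    \varphi(s)=\frac{s_+^{m-1}e^{-as}}{(m-1)!},\qquad
    \Phi(s)=\sum_{n\in\mathbb Z}\varphi\!\left(s+\frac{2\pi n}{h}\right),\qquad
    \Phi_N(s)=\frac{h}{2\pi}\sum_{k=-N}^N\frac{e^{-ihks}}{(a-ihk)^m}.
\]

\begin{lemma}\label{lem:fourier}
For all $s\in\mathbb R$ and $N\geq0$, we have $|\Phi(s)-\Phi_N(s)|\leq a^{1-m}J_m(hN/a)$.
\end{lemma}
\begin{proof}
The function $\varphi$ is continuous, since $m\geq2$, and it decays exponentially. So the series for $\Phi$ converges uniformly on bounded intervals to a continuous function of period $2\pi/h$. The coefficient of $e^{-ihks}$ in its Fourier series is
\[
    \frac h{2\pi}\int_0^{2\pi/h}\Phi(s)e^{ihks}\,ds=\frac h{2\pi}\int_0^\infty\frac{s^{m-1}e^{-(a-ihk)s}}{(m-1)!}\,ds=\frac{h}{2\pi}\,\frac1{(a-ihk)^m}.
\]
These coefficients are absolutely summable, so $\Phi$ is the sum of its Fourier series. By the integral test,
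\[
    |\Phi(s)-\Phi_N(s)|\leq\frac h\pi\sum_{k>N}\frac1{(a^2+h^2k^2)^{m/2}}\leq\frac1\pi\int_{hN}^\infty\frac{d\xi}{(a^2+\xi^2)^{m/2}}=a^{1-m}J_m\!\left(\frac{hN}a\right).\qedhere
\]
\end{proof}

Fix $t\geq0$ and take $y$ as in~\eqref{eqn:scheme_y}. For bounded continuous $f:\mathbb R\to\mathbb C$, put
\[
    Lf=\int_{-t}^\infty f(s)\,e^{-\delta s}K(t+s)y\,ds.
\]
By~\eqref{eqn:bounded}, this linear map satisfies
\begin{equation}\label{eqn:L_bound}
    \|Lf\|\leq M\|y\|\int_{-t}^\infty|f(s)|\,e^{-\delta s}\,ds\leq\frac{Me^{\delta t}}{\delta}\|y\|\sup|f|.
\end{equation}
Formula~\eqref{eqn:laplace} with $j=m$ gives $L\varphi=K(t)R_A(\delta+a)^my=K(t)x$. With $j=1$ and the substitution $u=t+s$, it shows that $L$ maps $e^{-ihks}$ to $e^{z_kt}R_A(z_k)y$. Therefore
\begin{equation}\label{eqn:three}
    K(t)x=L\varphi,\qquad S_N(t)=L\Phi_N,\qquad S_\infty(t)=L\Phi.
\end{equation}
The third identity, including the existence of the limit, follows from the second and~\eqref{eqn:L_bound} because $\Phi_N\to\Phi$ uniformly.

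\subsection{Discretization error}\label{sec:disc}

\begin{proof}[Proof of~\eqref{eqn:ED}]
Lemma~\ref{lem:fourier} with $N=0$ gives $0\leq\varphi\leq\Phi\leq h/(2\pi a^m)+a^{1-m}J_m(0)$. This holds for every $h>0$, and $\varphi$ does not depend on $h$, so $\varphi\leq a^{1-m}J_m(0)$. From the definition of $\varphi$, we then have for all real $s$
\[
    \varphi(s)=2^{m-1}e^{-a|s|/2}\varphi(s/2)\leq Ce^{-\sigma|s|/2},\qquad\text{where}\qquad C=(2/a)^{m-1}J_m(0).
\]
Since $|s+2\pi n/h|\geq2\pi|n|/h-|s|$, summing over $n\neq0$ gives
\[
    0\leq\Phi(s)-\varphi(s)\leq Ce^{\sigma|s|/2}\sum_{n\neq0}e^{-\sigma\pi|n|/h}=\frac{2Ce^{\sigma|s|/2}}{e^{\sigma\pi/h}-1}.
\]
By~\eqref{eqn:three}, $E_{\rm D}=\|L(\Phi-\varphi)\|$. We apply the first inequality in~\eqref{eqn:L_bound} and split the integral at $s=0$ to obtain
\[
    E_{\rm D}\leq\frac{2CM\|y\|}{e^{\sigma\pi/h}-1}\left[\frac{e^{(\delta+\sigma/2)t}-1}{\delta+\sigma/2}+\frac1{\delta-\sigma/2}\right].
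\]
Both denominators in the bracket are at least $\delta/2$, so the bracket is at most $(2/\delta)e^{(\delta+\sigma/2)t}$. As $4C=2^{m+1}a^{1-m}J_m(0)$, this is~\eqref{eqn:ED}.
\end{proof}

\subsection{Truncation error}\label{sec:trunc}

\begin{proof}[Proof of~\eqref{eqn:ET}]
By~\eqref{eqn:three}, $E_{\rm T}=\|L(\Phi-\Phi_N)\|$. Inserting the bound of Lemma~\ref{lem:fourier} into~\eqref{eqn:L_bound} gives~\eqref{eqn:ET}. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{The worst case}\label{sec:worst}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In the scalar case, $K\equiv1$ and $y=1$. Since $\Phi\geq\varphi$, the identities~\eqref{eqn:three} give
\[
    \Delta_h(t)=\int_{-t}^\infty|\Phi(s)-\varphi(s)|\,e^{-\delta s}\,ds.
\]
So~\eqref{eqn:sharp} is the first inequality in~\eqref{eqn:L_bound} for $f=\Phi-\varphi$. If $A=0$, then $L(\Phi-\varphi)=\Delta_h(t)y$, which gives equality for $M=1$.

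Now put $P=2\pi/h$ and $b=\delta+a$, and take $h$ small enough that $P\geq t$. Integrating the nonnegative series for $\Phi-\varphi$ term by term, we find
\begin{align*}
    \Delta_h(t)&=\sum_{n\neq0}e^{\delta nP}\int_{nP-t}^\infty\frac{u_+^{m-1}e^{-bu}}{(m-1)!}\,du\\
    &=\frac1{b^m}\left[\frac1{e^{\delta P}-1}+e^{bt}\sum_{n=1}^\infty e^{-anP}\sum_{j=0}^{m-1}\frac{b^j(nP-t)^j}{j!}\right],
\end{align*}
where the first term in the bracket collects the indices $n<0$. Let $a=\delta$ and $P\to\infty$. The term with $n=1$ and $j=m-1$, including the factor $b^{-m}$, is asymptotic to the right side of~\eqref{eqn:asymptotic}. The other terms add up to $\mathcal O(P^{m-2}e^{-\delta P})+\mathcal O(P^{m-1}e^{-2\delta P})$, which is of lower order.
\end{proof}

\appendix
\section{Closed forms for the constants}\label{app:constants}

The identities~\eqref{eqn:closed} serve only to match the notation of~\cite{HG}. Each follows from one substitution. Setting $u=\xi^2$ in~\eqref{eqn:J} gives the beta integral~\cite[5.12.3]{DLMF},
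\[
    J_m(0)=\frac1{2\pi}\int_0^\infty\frac{u^{-1/2}\,du}{(1+u)^{m/2}}=\frac{\Gamma\left(\frac12\right)\Gamma\left(\frac{m-1}2\right)}{2\pi\Gamma\left(\frac m2\right)},
\]
and $\Gamma(\frac12)=2\Gamma(\frac32)$. Setting $\xi=\rho\sqrt u$ gives Euler's integral for the hypergeometric function~\cite[15.6.1]{DLMF},
\[
    J_m(0)-J_m(\rho)=\frac\rho{2\pi}\int_0^1\frac{u^{-1/2}\,du}{(1+\rho^2u)^{m/2}}=\frac\rho\pi\,{}_2F_1\!\left(\frac12,\frac m2;\frac32;-\rho^2\right).
\]

\end{document}
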